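\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{eclipse}{Rare Eclipse Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Nearest points and the rare eclipse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Bandeira, Mixon and Recht that bounds the Gaussian width of the difference cone of two ellipsoids.
We derive it from a single pointwise inequality, with the same constants and without convex duality.
The argument applies to every pair of disjoint ellipsoids, and it replaces their gap along the line of centers by their Euclidean distance.
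We also give an elementary proof of the application to compressive classification.
It bypasses Gordon's theorem, and its bound on the collision probability is the best possible in terms of the ratio of size to distance.
\end{abstract}

\maketitle

\section{Introduction}

A few random linear measurements can be enough to classify a signal, even when they are far too few to reconstruct it.
Bandeira, Mixon and Recht~\cite{BMR} made this precise for classes contained in ellipsoids.
Their main theorem bounds the Gaussian width of the set of directions that point from one ellipsoid to another.
Together with Gordon's escape theorem~\cite{Gordon}, it shows that $K$ well-separated ellipsoids stay disjoint under a random projection to $O(\log K)$ dimensions.
The proof passes to the polar cone and constructs an approximate projection onto it.
Yet the resulting bound is essentially a size divided by a distance, which suggests a question:

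\begin{quote}
Can the bound be read off directly from the definition of Gaussian width?
\end{quote}

It can, if one measures from the closest pair of points of the two ellipsoids instead of from their centers.
The proof then takes a few lines and gives a stronger statement.

Section~2 describes the model and earlier work.
Section~3 contains the main result, Theorem~\ref{thm.width}, with its complete proof.
It also states a direct bound on the probability of collision, Theorem~\ref{thm.collision}, which makes the application to classification elementary as well.
Neither theorem depends on the other.
Section~4 compares the direct proof with the original one, Section~5 notes what remains open, and the appendix holds the remaining proofs.

\section{The Model and Related Work}

Let $\B_n$ be the closed Euclidean unit ball of $\R^n$.
The classes are ellipsoids
\[
S_i:=c_i+A_i\B_N,
\]
with $c_i\in\R^N$ and $A_i$ symmetric and positive semidefinite.
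They are observed through an $M\times N$ matrix $P$ with iid $\mathcal N(0,1)$ entries, and two classes \emph{collide} if their images under $P$ meet.
Here is the ellipsoidal case of the problem posed in~\cite{BMR}.

\begin{eclipse}
For disjoint $S_1,S_2$ and a tolerance $\eta\in(0,1)$, how many rows does $P$ need for the probability of collision to be at most $\eta$?
\end{eclipse}

Throughout, we write
\[
D:=S_1-S_2,\qquad
d:=\min_{z\in D}\|z\|,\qquad
\rho:=\frac{\|A_1\|_F+\|A_2\|_F}{d}.
\]
Thus $d$ is the distance between the ellipsoids, which is positive exactly when they are disjoint, and a collision means that $Pz=0$ for some $z\in D$.
The cone generated by $D$ meets the unit sphere in $\{z/\|z\|:z\in D\}$.
The \emph{Gaussian width} of this set is
\[
w_\cap:=\E\max_{z\in D}\frac{\langle g,z\rangle}{\|z\|},
\]
where $g$ is a standard Gaussian vector in $\R^N$.
Its role comes from Gordon's theorem, which gives~\cite[Corollary~3.1]{BMR}
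\begin{equation}
\label{eq.gordon}
M>\Big(w_\cap+\sqrt{2\log(1/\eta)}\Big)^2+1
\quad\Longrightarrow\quad
\Pr(PS_1\cap PS_2\neq\emptyset)\leq\eta.
\end{equation}
We quote~\eqref{eq.gordon} only for comparison.

We now turn to related work.
Amelunxen, Lotz, McCoy and Tropp~\cite{ALMT} showed that events of this kind have a phase transition near $M=w_\cap^2$.
The closest work to ours is~\cite{BMR}, whose estimate of $w_\cap$ rests on a duality bound of Chandrasekaran, Recht, Parrilo and Willsky~\cite{CRPW}.
We know of no other proof of that estimate in the literature.
Later papers study separation under quantized embeddings~\cite{CXJ} and random neural networks~\cite{DGJS,LY}, with Gaussian widths as parameters in their guarantees.

The tools used below are standard.
Translation invariance of Gaussian width and the Frobenius bound for a single ellipsoid are textbook facts~\cite[Chapter~7]{Vershynin}, and the latter is also used in~\cite{BMR}.
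Direct estimates of conic widths are not new either: Zhao~\cite[Lemma~4.5]{Zhao} treats a particular polyhedral cone by parametrizing its unit vectors, and the same additive term $1/\sqrt{2\pi}$ appears there.
The proof of Theorem~\ref{thm.collision} borrows three ideas.
One is the minimum-trace outer ellipsoid for a Minkowski sum, from control theory (see~\cite{Halder}).
Another is to measure a convex set by the expected volume of its Gaussian image, which goes back to Tsirelson~\cite{Tsirelson}; see~\cite{KZ} for ellipsoids.
The last is the bathtub principle~\cite[Theorem~1.14]{LL}.
We prove what we need of each.

\section{Theoretical Results}

Write $t_+:=\max\{t,0\}$.
For a matrix $A$ with $N$ columns and a vector $v\in\R^N$,
\begin{equation}
\label{eq.moments}
\E\|Ag\|\leq\big(\E\|Ag\|^2\big)^{1/2}=\|A\|_F,
\qquad
\E\langle g,v\rangle_+=\frac{\|v\|}{\sqrt{2\pi}}\int_0^\infty t\exp(-t^2/2)\,dt=\frac{\|v\|}{\sqrt{2\pi}}.
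\end{equation}
We denote by $\chi_M$ the length of a standard Gaussian vector in $\R^M$.

\subsection{The case of two balls}

Small balls in high dimension show what can be expected from a bound in terms of $\rho$.
The following computation, proved in the appendix, serves only as a benchmark.

\begin{proposition}
\label{prop.balls}
Fix $M\geq1$ and $\rho_0>0$, and let $S_1,S_2\subseteq\R^N$ be balls of radius $\rho_0/(2\sqrt N)$ at distance $d=1$ from each other.
Then $\rho=\rho_0$ for every $N$, and
\[
\lim_{N\to\infty}\Pr(PS_1\cap PS_2\neq\emptyset)=\Pr(\chi_M\leq\rho_0).
\]
\end{proposition}

\subsection{The case of two ellipsoids}

The second assertion of the next theorem is the main theorem of Bandeira, Mixon and Recht~\cite[Theorem~3.5]{BMR}.

\begin{theorem}
\label{thm.width}
Any two disjoint ellipsoids satisfy
\begin{equation}
\label{eq.width}
w_\cap\leq\frac{\|A_1\|_F+\|A_2\|_F}{d}+\frac{1}{\sqrt{2\pi}}.
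\end{equation}
In particular, write $c_1-c_2=\zeta e$ with $\zeta>0$ and $\|e\|=1$.
If $\zeta>\|A_1e\|+\|A_2e\|$, then the ellipsoids are disjoint and
\begin{equation}
\label{eq.bmr}
w_\cap\leq\frac{\|A_1\|_F+\|A_2\|_F}{\zeta-\big(\|A_1e\|+\|A_2e\|\big)}+\frac{1}{\sqrt{2\pi}}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $z_0\in D$ with $\|z_0\|=d$, and put
\[
F(g):=\max_{z\in D}\langle g,z-z_0\rangle
=\langle g,c_1-c_2-z_0\rangle+\|A_1g\|+\|A_2g\|.
\]
Since $z_0\in D$, we have $F(g)\geq0$.
For every $z\in D$, the number $F(g)+\langle g,z_0\rangle_+$ is therefore a nonnegative upper bound on $\langle g,z\rangle$.
As $\|z\|\geq d$, it follows that
\begin{equation}
\label{eq.pointwise}
\max_{z\in D}\frac{\langle g,z\rangle}{\|z\|}\leq\frac{F(g)+\langle g,z_0\rangle_+}{d}.
\end{equation}
Take expectations.
The linear term of $F$ has mean zero, so~\eqref{eq.moments} gives~\eqref{eq.width}.

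For~\eqref{eq.bmr}, each $z\in D$ equals $\zeta e+A_1x-A_2y$ for some $x,y\in\B_N$.
Hence $\|z\|\geq\langle z,e\rangle\geq\zeta-\|A_1e\|-\|A_2e\|$, and the same lower bound holds for $d$.
\end{proof}

One can now solve for a sufficient $M$ through~\eqref{eq.gordon}, as in~\cite{BMR}.
That step relies on a Gaussian comparison inequality and on concentration of measure.
For ellipsoids, both can be avoided.

\begin{theorem}
\label{thm.collision}
For any two disjoint ellipsoids and any $M\geq1$,
\begin{equation}
\label{eq.chi}
\Pr(PS_1\cap PS_2\neq\emptyset)\leq\Pr(\chi_M\leq\rho).
\end{equation}
Consequently, for $\eta\in(0,1)$,
\begin{equation}
\label{eq.rows}
M\geq\Big(\rho+\sqrt{\log(1/\eta)}\Big)^2
\quad\Longrightarrow\quad
\Pr(PS_1\cap PS_2\neq\emptyset)\leq\eta.
\end{equation}
\end{theorem}

The proof, given in the appendix, again starts from the nearest point $z_0$.
A collision forces the Gaussian vector $-Pz_0/d$ into an independent random set.
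By Hadamard's inequality, the expected volume of that set is at most the volume of $\rho\B_M$.
It remains to observe that a centered ball captures the most Gaussian mass for its volume.

Condition~\eqref{eq.rows} is less demanding than the one obtained by inserting~\eqref{eq.bmr} into~\eqref{eq.gordon}.
Moreover, Proposition~\ref{prop.balls} shows that no smaller function of $M$ and $\rho$ can replace the right-hand side of~\eqref{eq.chi}.

\subsection{The case of multiple ellipsoids}

Following~\cite{BMR}, we handle several classes by a union bound.
Applying~\eqref{eq.rows} to each pair with $\eta=p/\binom K2$ gives the following.

\begin{corollary}
\label{cor.many}
Let $S_1,\ldots,S_K$ be pairwise disjoint ellipsoids, where $K\geq2$, and suppose that
\[
\|A_i\|_F+\|A_j\|_F\leq R\operatorname{dist}(S_i,S_j)\qquad\text{for all }i\neq j.
\]
Let $p\in(0,1)$ and $\ell:=\log\big(\binom K2/p\big)$.
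If $M\geq(R+\sqrt\ell)^2$, then $PS_1,\ldots,PS_K$ are pairwise disjoint with probability at least $1-p$.
\end{corollary}

The $O(\log K)$ guarantee in~\cite[Section~3.3]{BMR} uses $8\ell+1$ rows when all pairwise widths are below $\sqrt{2\ell}$.
Whenever~\eqref{eq.bmr} certifies that hypothesis, the corollary applies with $R=\sqrt{2\ell}$, and so any $M\geq(3+2\sqrt2)\ell$ suffices.

\section{Direct estimation versus duality}

The original proof of~\eqref{eq.bmr} begins by bounding $w_\cap$ by the expected distance from $g$ to the polar cone of $D$, using~\cite[Proposition~3.6]{CRPW}.
It computes this cone, splits $g$ into components along and orthogonal to $e$, and finds a displacement along $e$ that carries $g$ into the cone.
It then evaluates a conditional Gaussian integral and applies Jensen's inequality.
The proof of Theorem~\ref{thm.width} retains only the formula for the maximum of a linear function on an ellipsoid and the moment computations~\eqref{eq.moments}.
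Inequality~\eqref{eq.pointwise} replaces everything else.

The hypothesis $\zeta>\|A_1e\|+\|A_2e\|$ is what allows a displacement along $e$ to reach the polar cone, and so the direct proof has no need for it.
For example, take $N\geq2$ and
\[
c_1-c_2=(1,1,0,\ldots,0),\qquad
A_1=A_2=\operatorname{diag}(1,\epsilon,\ldots,\epsilon),\qquad
\epsilon=\frac{1}{4\sqrt N}.
\]
Here $\|A_1e\|+\|A_2e\|>\sqrt2=\zeta$, so~\eqref{eq.bmr} does not apply.
However, every point of $D$ has second coordinate at least $1/2$, and $\|A_i\|_F\leq\sqrt{17}/4$.
Thus $\rho\leq\sqrt{17}$, and both theorems give bounds independent of $N$.

A heavier standard tool removes the additive constant from~\eqref{eq.width}.
The Sudakov--Fernique inequality~\cite[Theorem~7.2.11]{Vershynin} states that centered Gaussian processes with $\E(X_y-X_z)^2\leq\E(Y_y-Y_z)^2$ for all $y,z$ satisfy $\E\sup_zX_z\leq\E\sup_zY_z$.
For $y,z\in D$,
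\[
\|y-z\|^2=\big(\|y\|-\|z\|\big)^2+\|y\|\|z\|\,\bigg\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\bigg\|^2
\geq d^2\bigg\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\bigg\|^2.
\]
Taking $X_z=\langle g,z\rangle/\|z\|$ and $Y_z=\langle g,z\rangle/d$ therefore gives $w_\cap\leq\rho$.
None of our other arguments uses this remark.

\section{Future work}

Although~\eqref{eq.chi} is optimal in terms of $M$ and $\rho$, it need not be accurate for a given pair of ellipsoids.
For balls whose radii sum to $r$, the transition occurs near $M=Nr^2/(r+d)^2$ by~\cite[Section~3.1]{BMR}, whereas $\rho^2=Nr^2/d^2$.
These are close only when $r$ is small compared with $d$.
We do not settle the problem, raised in~\cite{BMR}, of locating the transition for arbitrary centers and shape matrices.
It would also be useful to extend Theorem~\ref{thm.collision} to structured random matrices, for which the independence used in its proof is not available.

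\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop.balls}}

Each shape matrix has Frobenius norm $\rho_0/2$, so $\rho=\rho_0$.
Put $r:=\rho_0/\sqrt N$.
Then $D$ is a ball of radius $r$ whose center $c$ has norm $1+r$.
It meets the null space of $P$ exactly when the orthogonal projection of $c$ onto the row space of $P$ has length at most $r$.
For $N\geq M$, rotation invariance shows that this length is distributed as $(1+r)\|(g_1,\ldots,g_M)\|/\|g\|$.
The collision probability is therefore
\[
\Pr\bigg(\frac{(1+r)\sqrt N}{\|g\|}\,\|(g_1,\ldots,g_M)\|\leq\rho_0\bigg).
\]
The fraction tends to $1$ in probability by the law of large numbers.
Since $\chi_M$ has a continuous distribution function, the limit follows.
\qed

\subsection{Proof of Theorem~\ref{thm.collision}}

If $\rho=0$, the ellipsoids are distinct points, which collide with probability zero.
Assume $\rho>0$, and let $\gamma$ and $\vol$ denote standard Gaussian measure and Lebesgue measure on $\R^M$.

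\emph{Reduction to Gaussian measure.}
Choose $z_0\in D$ of norm $d$, and set
\[
u:=z_0/d,\qquad Q:=I-uu^\top,\qquad L:=d^{-1}QD.
\]
The set $L$ is compact and convex, and it contains $Qz_0/d=0$.
Suppose that $Pz=0$ for some $z\in D$, and write $z=tu+Qz$ with $t=\langle z,u\rangle$.
Because $z_0$ minimizes the norm on the convex set $D$, we have $\langle z-z_0,z_0\rangle\geq0$, that is, $t\geq d$.
Hence $Qz/t\in(d/t)L\subseteq L$, and $-Pu=P(Qz/t)\in PL$.
The vector $-Pu$ is standard Gaussian and independent of $PQ$, which determines $PL$.
Conditioning on $PQ$ gives
\begin{equation}
\label{eq.reduction}
\Pr(PS_1\cap PS_2\neq\emptyset)\leq\E\,\gamma(PL).
\end{equation}

\emph{Expected volume.}
Put $\theta_i:=\|A_i\|_F/(\|A_1\|_F+\|A_2\|_F)$, and define the $N\times2N$ matrix
\[
T:=d^{-1}Q\begin{bmatrix}\theta_1^{-1/2}A_1&\theta_2^{-1/2}A_2\end{bmatrix},
\]
where a block with $\theta_i=0$ is taken to be zero.
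The bracketed matrix has Frobenius norm $\|A_1\|_F+\|A_2\|_F$ and $Q$ is an orthogonal projection, so $\|T\|_F\leq\rho$.
For $x,y\in\B_N$, the vector $(\sqrt{\theta_1}\,x,-\sqrt{\theta_2}\,y)$ lies in $\B_{2N}$, and $T$ maps it to $d^{-1}Q(A_1x-A_2y)$.
Thus $L$ lies in a translate of $T\B_{2N}$.
Let $p_1^\top,\ldots,p_M^\top$ be the rows of $P$.
By Hadamard's inequality, the determinant of a positive semidefinite matrix is at most the product of its diagonal entries, and so
\[
\vol(PL)\leq\vol(PT\B_{2N})
=\vol(\B_M)\sqrt{\det(PTT^\top P^\top)}
\leq\vol(\B_M)\prod_{j=1}^M\|T^\top p_j\|.
\]
(Both sides of the equality vanish if $PT$ has rank less than $M$.)
The factors in the product are independent, and each has mean at most $\rho$ by~\eqref{eq.moments}.
Therefore
\begin{equation}
\label{eq.volume}
\E\vol(PL)\leq\vol(\rho\B_M).
\end{equation}

\emph{Comparison with a ball.}
Let $\varphi$ be the density of $\gamma$, and let $\tau>0$ be its value on the sphere of radius $\rho$.
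The function $\varphi-\tau$ is nonnegative on $\rho\B_M$ and negative elsewhere.
Its integral over $PL$ is thus at most its integral over $\rho\B_M$:
\[
\gamma(PL)-\tau\vol(PL)\leq\gamma(\rho\B_M)-\tau\vol(\rho\B_M).
\]
Taking expectations and using~\eqref{eq.volume}, we get $\E\,\gamma(PL)\leq\gamma(\rho\B_M)=\Pr(\chi_M\leq\rho)$.
With~\eqref{eq.reduction}, this proves~\eqref{eq.chi}.

\emph{The number of rows.}
What remains is the usual Chernoff calculation.
Under the hypothesis of~\eqref{eq.rows}, $s:=\rho/\sqrt M$ lies in $(0,1)$.
Apply Markov's inequality to $\exp(-\lambda\chi_M^2)$ with $\lambda:=(s^{-2}-1)/2$ to obtain
\[
\Pr(\chi_M\leq\rho)
\leq\frac{\exp(\lambda\rho^2)}{(1+2\lambda)^{M/2}}
=\exp\bigg(M\Big(\frac{1-s^2}{2}+\log s\Big)\bigg)
\leq\exp\big(-M(1-s)^2\big),
\]
where the last step uses $\log s\leq-(1-s)-(1-s)^2/2$.
Since $M(1-s)^2=(\sqrt M-\rho)^2\geq\log(1/\eta)$, this proves~\eqref{eq.rows}.
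\qed

\end{document}
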